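# An Arbitrarily Faint Watermark Erases the Prominent Features of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network trained from small weights first learns a few prominent features, those best correlated with the labels. Tsoy & Konstantinov (2024) proved this for general data. Under a convergence hypothesis, they also showed that on symmetric XOR-like data these features are the only ones that survive training. We show that this second conclusion is unstable. Suppose that both classes surround the origin, and write a constant $c>0$ into an unused coordinate of the class that is learned first. However small $c$ is, a ReLU network with sufficiently small initialization learns the prominent features and then erases them exactly, in additional time $\Theta(c^{-1}\ln(1/c))$. The neurons that vote for this class remain aligned with the watermark forever. In particular, every symmetric XOR-like dataset is a limit of datasets on which gradient flow converges to zero loss with an arbitrarily small fraction of the optimal margin.

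## 1 Introduction

Simplicity bias is a standard explanation of why neural networks fail out of distribution: a network finds one easy feature and ignores the others (Shah et al., 2020). To make predictions from this explanation, one has to know which feature the network will end up using.

Tsoy & Konstantinov (2024) gave an answer for two-layer networks with small initialization. Early in training, the network is governed by *prominent* neurons, which point along the global extrema of a correlation function $G$. On XOR-like data with several exact symmetries, the same directions describe the network as $t\to\infty$, provided that a four-neuron network converges as expected. Their experiments on skewed XOR data show the same behavior. One might therefore expect the result to extend at least to approximately symmetric data.

We show that it does not extend to any neighborhood of the symmetric datasets. When one class is learned slightly faster than the other, a long plateau separates the two. On this plateau, the neurons of the first class are penalized for every response to the second class, and no other neuron is large enough to cancel that response. They move to a direction to which the second class is blind, however little signal it carries.

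**Contributions.** We consider any dataset in which both classes surround the origin, and add a watermark of size $c$ to the class that is learned first. The general results need no symmetry, cluster structure or upper bound on the width.

- The network first grows to a constant scale along the features of the clean data (Theorem 4.3).
- Every positive neuron then sets all its weights on the clean data to exactly zero. We determine the duration of this stage up to a constant factor (Theorem 4.4).
- The positive neurons never recover (Theorem 4.7). The proof uses a margin bound that holds even when the network fits only part of the data (Lemma 4.6).
- Arbitrarily close to every symmetric XOR-like dataset, gradient flow converges to zero loss with normalized margin at most $c/2$, although four neurons attain $1/12$ (Theorem 5.2).

## 2 Related Work

**Early alignment.** Maennel et al. (2018) identified the role of $G$ at small initialization. Rigorous analyses include Lyu et al. (2021), Tsoy & Konstantinov (2024), Kumar & Haupt (2024) and Boursier & Flammarion (2025). Our Theorem 4.3 is a variant of these results that is uniform in the watermark. Our contribution concerns the later stages.

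**Failures of small initialization.** Lyu et al. (2021) showed that their global max-margin theorem for symmetric linearly separable data is fragile: a few added examples steer the network to a suboptimal linear classifier. Boursier & Flammarion (2025) gave a three-point regression problem on which alignment prevents interpolation at any width. Our mechanism shares their idea that aligned neurons can lose access to useful directions. In those constructions, early alignment selects the wrong direction. Here it selects the right one, which is then destroyed by an arbitrarily small perturbation of a general dataset.

**Shortcuts and XOR.** Glasgow (2024) proved that SGD learns the four XOR features on the Boolean cube. Closest to our conclusion, LaBonte & Muthukumar (2026) added a linear shortcut to this model and proved that it is learned first and suppresses the XOR features. They cover SGD and imperfect correlation, which we do not. However, their shortcut is as large as a signal coordinate, and their horizon is finite. Our shortcut is arbitrarily weak, displaces features that were already learned, and persists for all time. Empirically, faint class-wise perturbations can make data unlearnable by acting as shortcuts (Huang et al., 2021; Yu et al., 2022).

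**Margins.** Lyu & Li (2020) proved that a smoothed normalized margin increases once all examples are fitted. Lemma 4.6 plays a similar role for watermarked data while a whole class may still be unfitted.

## 3 Setting

**Notation.** We write $v^k$ for the $k$th coordinate of $v$, $\hat v=v/\|v\|$, and $(a)_+=\max(a,0)$. Primes denote time derivatives.

**Data.** The clean dataset is $D_0=(z_i,y_i)_{i=1}^n$, with $z_i\in\mathbb R^d$, $\|z_i\|<1$ and $y_i=\pm1$. The two classes are indexed by $I_\pm$. We assume that $E=\operatorname{span}\{z_i\}$ has codimension at least two, which can always be arranged by appending two zero coordinates. Fix a unit vector $e_*\perp E$. The *watermarked* dataset $D_c$ has the same labels and the points
$$x_i=z_i+c\,e_*\quad(i\in I_+),\qquad x_i=z_i\quad(i\in I_-).$$
We take $c>0$ small enough that $\|x_i\|\le1$.

**Architecture and objective.** The network is $f(x)=\sum_{j=1}^m u_j(v_j^\top x)_+$, with parameters $\theta=(u_j,v_j)_j$. Let
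$$\ell_i=\ln\bigl(1+\exp(-y_if(x_i))\bigr),\qquad L_B=\frac1n\sum_{i\in B}\ell_i .$$
The training loss is $L=L_{[n]}$, and $L_+=L_{I_+}$. The normalized margin is $\gamma(\theta)=\min_i y_if(x_i)/\|\theta\|^2$. We decompose every neuron as
$$v_j=w_j+h_je_*+g_j,\qquad w_j\in E,\quad g_j\perp E,\quad g_j\perp e_* .$$
Thus $w_j$ reads the clean data and $h_j$ reads the watermark.

**Optimization.** Put $p_i=1/(1+\exp(y_if(x_i)))$. A *solution* of gradient flow is a locally absolutely continuous curve such that, for almost every $t$,
$$u_j'=v_j^\top\Delta_j,\qquad v_j'=u_j\Delta_j,\qquad \Delta_j=\frac1n\sum_i p_iy_i\chi_{ij}x_i. \tag{1}$$
Here $\chi_{ij}\in[0,1]$ equals $1$ if $v_j^\top x_i>0$ (the neuron is *active* on $x_i$) and $0$ if $v_j^\top x_i<0$. This includes all Clarke subgradient flows.

A solution is *standard* if a neuron that becomes orthogonal to all training points stays so. This agrees with the convention $\mathrm{ReLU}'(0)=0$ and parallels Condition 1 of Boursier & Flammarion (2025). Standard solutions exist, since one can freeze such neurons as they appear.

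We initialize at $\theta(0)=\sigma\theta^0$, with $|u_j^0|=\|v_j^0\|$ and $g_j^0\ne0$. The last condition holds almost surely for isotropic initialization. The identity $|u_j|=\|v_j\|$ is preserved (Du et al., 2018). Since $\|\Delta_j\|\le1$, no neuron vanishes, so the sets $J_\pm$ of *positive* and *negative* neurons, defined by the sign of $u_j$, do not change. We write $M_\pm=\sum_{j\in J_\pm}\|v_j\|^2$ and $M=M_++M_-$.

## 4 Erasure of Features for General Data

We study data that are far from linearly separable in the following sense.

**Assumption 4.1.** Both classes surround the origin: for some $\rho>0$ and all $w\in E$,
$$\frac1n\sum_{i\in I_+}(w^\top z_i)_+\ge\rho\|w\|,\qquad \frac1n\sum_{i\in I_-}(w^\top z_i)_+\ge\rho\|w\|.$$

**Key challenge.** After the plateau, the negative neurons grow in an order that we do not control, and they may never fit their class. Whenever they grow, they disturb the positive examples and could pull the positive neurons apart. We must exclude this on an infinite time interval without describing the trajectory.

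### 4.1 Learning the Clean Features

Let
$$G(v)=\frac1{2n}\sum_i y_i(v^\top z_i)_+,\qquad \lambda_\pm=\max_{\|v\|=1}\bigl(\pm G(v)\bigr)\ge0 .$$
While the network is small, a positive neuron approximately follows the linearized flow
$$v'=\frac{\|v\|}{2n}\sum_i y_i\chi_iz_i, \tag{2}$$
where $\chi_i$ is defined as above from the sign of $v^\top z_i$.

**Definition 4.2.** The initialization $\theta^0$ has a *head start* at level $\lambda_0>\lambda_-$ if, for some $j\in J_+$, every solution of (2) started at $v_j^0$ satisfies $G(\hat v)>\lambda_0$ at some time.

This is a mild condition. Name the classes so that $\lambda_+\ge\lambda_-$. A tie is broken by shrinking the negative points by any amount, which increases $\lambda_+$ and does not increase $\lambda_-$. For $\lambda_-<\lambda_0<\lambda_+$, it suffices that one positive neuron starts in the open set $\{G(\hat v)>\lambda_0\}$. With independent uniform directions and signs, this has probability $1-\exp(-\Omega(m))$.

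In the rest of this section, Assumption 4.1 holds and $\theta^0$ has a head start at level $\lambda_0$. The positive constants $\beta,c_0,C,C_1,C_2$ depend only on $D_0$, $\theta^0$ and $\lambda_0$.

**Theorem 4.3** (Proof in Appendix B). *For $c,\sigma\le c_0$, every solution first reaches $M=\beta^2$ at a time $T_0=\Theta(\ln(1/\sigma))$. At that time, each neuron either has norm at most $C\sigma^\beta$, or is positive and satisfies*
$$G(\hat v_j)>\lambda_0,\qquad |h_j|\le2c+C\sigma^\beta .$$

**Discussion.** The scale $\beta$ does not depend on $c$ or $\sigma$. The network therefore reaches a constant size using features of the clean data and almost no watermark. If some positive neuron is attracted to a global maximum of $G$, then $\lambda_0$ can be arbitrarily close to $\lambda_+$, and these are the prominent features of Tsoy & Konstantinov (2024).

### 4.2 Erasure on the Plateau

Define
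$$\tau(c)=\frac1c\ln\frac1c,\qquad T_2=T_0+\frac\beta2\ln\frac1\sigma .$$
The negative neurons remain negligible until $T_2$.

**Theorem 4.4** (Proof in Appendix C). *Let $c\le c_0$ and $\ln(1/\sigma)\ge C_2\tau(c)$. For every solution there is a time $T_1$ with $T_0\le T_1\le T_0+C_1\tau(c)\le(T_0+T_2)/2$ such that*
$$w_j(t)=0\quad\text{for all }j\in J_+ \tag{3}$$
*at every $t\in[T_1,T_2]$. Conversely, (3) fails at every $t\in[T_0,T_0+\tau(c)/4]$.*

**Remark 4.5.** Tsoy & Konstantinov (2024) smooth the ReLU at an arbitrarily small scale $\xi$. As $\xi\to0$, their trajectories converge along subsequences, uniformly on bounded intervals, to solutions of (1) (Appendix A). Theorems 4.3 and 4.4 cover all solutions, so they hold for that activation up to errors that vanish with $\xi$. We prove the infinite-time results below only for ReLU.

**Discussion.** A neuron pointing along the watermark has correlation at most $c/2$ with the labels, while the erased features have correlation above $\lambda_0$. The ratio can be arbitrarily small. At scale $\sigma$, a watermark of size $O(\ln\ln(1/\sigma)/\ln(1/\sigma))$ suffices for erasure.

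### 4.3 The Infinite Time Limit

Let
$$P=\frac1n\sum_{i\in I_+}p_i,\qquad P_j=\frac1n\sum_{i\in I_+}p_i\chi_{ij}\le P .$$
The next lemma limits how much the network can forget about the watermarked class while it learns anything else.

**Lemma 4.6** (Proof in Appendix D). *There is $\alpha>0$, depending only on $D_c$, with the following property. For every solution, every $B\supseteq I_+$, and all $s\le t$ with $L(s)\le1$,*
$$\ln\frac1{L_B(t)}\ \ge\ \alpha\left(\ln\frac1{L_B(s)}+\int_s^t\frac{\sum_j\|v_j\|^2P_j^2}{L_B}\right).$$

**Theorem 4.7** (Proof in Appendix E). *Fix $c\le c_0$, and let $\sigma$ be sufficiently small. For every standard solution there is a nonempty set $J\subseteq J_+$ such that, for all $t\ge T_2$:*

1. *every $j\in J_+\setminus J$ has $w_j=0$, $h_j\le0$ and $\|v_j\|\le\|v_j(0)\|$;*
2. *every $j\in J$ is active on all positive examples and has $\|w_j\|\le ch_j/\rho$;*
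3. *$\gamma(\theta(t))\le c/2$.*

*As $t\to\infty$, we have $L_+\to0$ and $\|\hat v_j-\hat v_k\|\to0$ for all $j,k\in J$. Moreover, $\sup_{t\ge T_2}L_+(t)\to0$ as $\sigma\to0$, uniformly over standard solutions.*

**Proof sketch.** Positive neurons that are active on all positive examples cannot drift apart, because only the negative examples distinguish them and these push them together. While this lasts, Lemma 4.6 keeps the output on each positive example proportional to the total squared norm of these neurons. Since they are nearly parallel, each stays a fixed angle away from becoming inactive on any positive example. The two properties sustain each other forever.

**Discussion.** The positive half of the network behaves like one neuron that points almost exactly at the watermark. Its clean features survive Theorem 4.3, but not the rest of training.

## 5 Erasure of Features for XOR-like Data

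We now consider the datasets of Tsoy & Konstantinov (2024, Assumption 5.1), in the range of cluster radii covered by their infinite-time result.

**Assumption 5.1.** The dataset $D^{\rm sym}$ lies in the unit ball and has the following properties.

1. It consists of clusters $S_1,S_2,S_3,S_4$ within distance $\delta<1/6$ of $e_1,e_2,-e_1,-e_2$, with labels $+,-,+,-$.
2. The set of points is invariant under negating the first coordinate, negating the second, negating all the others together, and swapping the first two.
3. The first two coordinates of each point are nonzero.

Append two zero coordinates. Form $D_0$ by multiplying the positive points by $1-\eta$ and the negative points by $(1-\eta)^2$, where $\eta>0$ and $\delta+2\eta<1/6$. Every point of $D_c$ is then within $2\eta+c$ of its original position.

Call $\theta^0$ *covering* if it contains a positive neuron with $\hat v^1>1/2$, a negative neuron with $\hat v^2>1/2$, and a negative neuron with $\hat v^2<-1/2$. With independent uniform directions and signs, this has probability at least $1-3(1-q)^m$, where $q=\frac12\Pr(\hat v^1>1/2)$. The event does not depend on $\eta$, $c$ or $\sigma$.

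**Theorem 5.2** (Proof in Appendix F). *Let $D^{\rm sym}$ satisfy Assumption 5.1, and let $\theta^0$ be covering, of any width. For every $\eta$ as above and every sufficiently small $c>0$, there is $\sigma^*>0$ such that, for $\sigma<\sigma^*$, every standard solution on $D_c$ has the following properties.*

1. *At time $T_0$, every neuron of norm greater than $C\sigma^\beta$ is positive and has $|\hat v_j^1|\ge1-3\eta$.*
2. *For all $t\ge T_1$, every positive neuron has $|\hat v_j^1|\le c/\rho$.*
3. *$L(t)\to0$, but $\gamma(\theta(t))\le c/2$ for all $t\ge T_2$. A four-neuron network has $\gamma\ge1/12$ on $D_c$.*
4. *For every $i\in I_+$, we have $f(z_i+ce_*)\to\infty$, whereas $f(z_i-ce_*)\le\sigma^2\|\theta^0\|^2$ for all $t\ge T_2$.*

**Discussion.** The theorem is consistent with the result for exactly symmetric data, where the two classes grow at the same rate. It shows that this result has no approximate version: no tolerance on the symmetries, bound on the cluster radius or lower bound on the width guarantees, for all small $\sigma$, that the prominent features survive. Not even a fixed fraction of the optimal margin is guaranteed.

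## 6 Conclusion

The extrema of $G$ determine which features a small network learns first, but an arbitrarily small change of the data can decide whether it keeps them. Our construction uses very small initialization and a watermark that is exactly absent from one class. It erases the features of the class that is learned first, and makes no such claim for the other class. How much of the effect remains at practical initialization scales is open.

# Supplementary Material

Appendix A collects basic facts. Appendices B–F prove Theorem 4.3, Theorem 4.4, Lemma 4.6, Theorem 4.7 and Theorem 5.2, in this order.

## A Additional Notation and Basic Facts

Differential relations hold for almost every $t$. The constant $C$ may change from line to line and never depends on $c$ or $\sigma$. We take $\sigma$ small enough that $L(0)\le1$.

Write $f=f_+-f_-$, where $f_\pm(x)=\sum_{j\in J_\pm}\|v_j\|(v_j^\top x)_+$. Then $0\le f_\pm(x_i)\le M_\pm$. Each $g_j$ is constant in time, and $|(\ln\|v_j\|)'|\le1$.

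**Tangency.** An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, for almost every $t$,
$$v_j^\top x_i=0\implies \Delta_j^\top x_i=0. \tag{4}$$
In particular, the chain rule holds with any admissible $\chi_{ij}$, and $L'=-\|\theta'\|^2$. Thus $L\le1$ and $\|\theta(t)-\theta(0)\|^2\le t$. Since $p_i=1-\exp(-\ell_i)$ and $\ell_i\le n$,
$$\ell_i/(n+1)\le p_i\le\ell_i. \tag{5}$$

**Compactness.** We use the following facts about a differential inclusion whose right-hand side has a closed graph, nonempty convex values and at most linear growth (Filippov, 1988, §7). Global solutions exist. If a sequence of curves has converging initial points, and their position–velocity pairs lie within $o(1)$ of the graph, then a subsequence converges uniformly on bounded intervals to a solution. Both (1) and (2) are inclusions of this type.

## B Proof of Theorem 4.3

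**Dynamics of directions.** Let $G_c$ be $G$ with $x_i$ in place of $z_i$, so that $|G_c-G|\le c/2$ on the unit sphere. Let $b_j$ be the projection of $\frac1{2n}\sum_{i:\,v_j^\top x_i>0}y_ix_i$ onto the orthogonal complement of $\{x_i:v_j^\top x_i=0\}$. This vector depends only on the sign pattern of the neuron, so it takes at most $3^n$ values. Also, $G_c(v_j)=b_j^\top v_j$.

By (4) and $|p_i-\frac12|\le M/4$, we have $\|\Delta_j-b_j\|\le M/4$. Therefore
$$\bigl|(\ln\|v_j\|)'-\operatorname{sign}(u_j)\,G_c(\hat v_j)\bigr|\le M/4, \tag{6}$$
and, for $j\in J_+$,
$$G_c(\hat v_j)'=\bigl(b_j-G_c(\hat v_j)\hat v_j\bigr)^\top\Delta_j\ \ge\ \|b_j\|^2-G_c(\hat v_j)^2-M/4. \tag{7}$$
The same computation shows that $G(\hat v)$ is nondecreasing along (2).

**The leading neuron.** Let $j^*$ be the neuron in Definition 4.2. The solutions of (2) started at $v_{j^*}^0$ form a compact set. It is covered by the increasing open sets $\{G(\hat v(k))>\lambda_0+1/k\}$, $k\in\mathbb N$. Hence there are $t_0$ and $\lambda_1\in(\lambda_0,1/2)$ such that $G(\hat v(t_0))>\lambda_1$ for all these solutions.

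On $[0,t_0]$ we have $M\le C\sigma^2$. Applying compactness to $v_{j^*}/\sigma$ gives $G_c(\hat v_{j^*}(t_0))>\lambda_1$ for all small $c$ and $\sigma$.

**A barrier.** Divide $(\lambda_0,\lambda_1)$ into $3^n+1$ open intervals of equal length $4\beta$. One of them, say $(\mu,\mu+4\beta)$, contains no possible value of $\|b_j\|$. Let $T_0$ be the first time at which $M=\beta^2$. Since $M'\le2M$, we have $T_0\ge\ln(1/\sigma)-C>t_0$.

Suppose that $j\in J_+$, $t\le T_0$ and $G_c(\hat v_j)\in(\mu,\mu+3\beta)$. Then $\|b_j\|>\mu$, so $\|b_j\|\ge\mu+4\beta$, and (7) gives $G_c(\hat v_j)'\ge3\beta^2/4$. Thus, before $T_0$, no positive neuron crosses a level in $(\mu,\mu+3\beta]$ downwards.

**Growth rates.** The error in (6) is at most $\beta/2$. On $[t_0,T_0]$, neuron $j^*$ therefore grows at exponential rate at least $\mu+5\beta/2$. This gives
$$T_0\le\frac{\ln(1/\sigma)}{\mu+5\beta/2}+C .$$
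For $c\le\beta$, all negative neurons grow at rate at most $\mu+3\beta/2$. So does each positive neuron until it reaches the level $\mu+\beta$. Up to $T_0$, the norms of such neurons are at most $C\sigma^{\beta/(\mu+5\beta/2)}\le C\sigma^\beta$.

Now suppose that a positive neuron first has $G_c(\hat v_j)\ge\mu+\beta$ at a time $s\le T_0$. It keeps this property, so $G(\hat v_j(T_0))>\lambda_0$. It grows at rate at least $\beta/2$ on $[s,T_0]$. Since $|h_j'|\le c\|v_j\|$,
$$|h_j(T_0)|\le C\sigma^\beta+c\int_s^{T_0}\|v_j\|\le C\sigma^\beta+\frac{2c}\beta\|v_j(T_0)\|\le C\sigma^\beta+2c .\qquad∎$$

We record two consequences. Since all growth rates are at most $1$,
$$M_-\le C\sigma^\beta\le\beta^3/2\le1/2\quad\text{on }[0,T_2]. \tag{8}$$
Since $\ln(1+\exp(-a))\le\ln2-a/2+a^2/8$, at time $T_0$ we have
$$L\le\ln2-\sum_ju_jG_c(v_j)+\frac{M^2}8\le\ln2-\beta^3+C\sigma^{2\beta}+\frac{\beta^4}8\le\ln2-\frac{\beta^3}2 . \tag{9}$$

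## C Proof of Theorem 4.4

### C.1 A Monotone Quantity

Let $j\in J_+$. The negative points carry no watermark, so (1) gives
$$h_j'=c\|v_j\|P_j,\qquad \|w_j\|'\le\|v_j\|\Bigl(P_j-\frac1n\sum_{i\in I_-}p_i(\hat w_j^\top z_i)_+\Bigr)\quad\text{if }w_j\neq0. \tag{10}$$
Call the neuron *dead* if $w_j=0$ and $h_j<0$. Near such a point $P_j=0$, so $h_j$ is constant and $\|w_j\|$ cannot increase. A dead neuron therefore never moves again.

In the rest of this appendix, $t\le T_2$. By (8), $p_i\ge1/3$ for $i\in I_-$. With $r=\rho/3$, Assumption 4.1 gives
$$\|w_j\|'\le\|v_j\|(P_j-r)\quad\text{if }w_j\ne0. \tag{11}$$
Define $\Phi_j=h_j-c\|w_j\|$. Then
$$\Phi_j'\ge cr\|v_j\|\ \text{ if }w_j\neq0,\qquad \Phi_j'=cP_j\|v_j\|\ \text{ if }w_j=0. \tag{12}$$
Thus $\Phi_j$ is nondecreasing, and
$$c\|w_j\|\le h_j+C\sigma. \tag{13}$$

At time $T_0$, each positive neuron is dead or has $h_j\ge0$. Otherwise, $h_j<0$ and $w_j\ne0$ throughout $[0,T_0]$. Since $\|v_j\|\ge\|g_j\|\ge\sigma/C$, (12) would give
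$$0>\Phi_j(T_0)\ge\sigma(-C+cT_0/C).$$
This is impossible for small $c$, because $cT_0\ge C_2\ln(1/c)-Cc$.

### C.2 The Positive Class Is Fitted Most of the Time

For $i\in I_-$, we have $f_+(x_i)\le\ell_i+1/2$. Summing over $I_-$ and using Assumption 4.1 gives
$$\sum_{j\in J_+}\|v_j\|\|w_j\|\le\frac3{2\rho}. \tag{14}$$
Call $t\in[T_0,T_2]$ *bad* if $P(t)\ge r/4$. We claim that the bad times have total length at most $C\tau(c)$.

Let $k$ be the largest neuron at time $T_0$. It has norm at least $\nu=\beta/\sqrt m$, so it is positive and not dead. By (13), $c\nu\le2h_k(T_0)+C\sigma$. Hence
$$h_k(t)\ge c\nu/3\quad\text{for all }t\ge T_0. \tag{15}$$
The function $Y=\Phi_k+c\nu/3$ is nondecreasing, with $Y(T_0)\ge c\nu/4$ and $Y\le2h_k$. When $w_k=0$, we have $P_k=P$. So (12) gives $Y'\ge crY/8$ at bad times.

On the other hand, (14) gives, for all $i\in I_+$,
$$f(x_i)\ge\|v_k\|(ch_k-\|w_k\|)-1/2\ge ch_k^2-C .$$
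Thus $P\le\exp(C-ch_k^2)$, which forces $Y\le C/\sqrt c$ at bad times. Their total length is therefore at most $\frac8{cr}\ln(Cc^{-3/2})\le C\tau(c)$.

### C.3 Simultaneous Erasure

For each positive neuron that is not dead at $T_0$, and for $t\ge T_0$, put
$$R_j=\sqrt{h_j^2+\|g_j\|^2},\qquad A_j=\operatorname{arsinh}(\|w_j\|/R_j).$$
The function $R_j$ is nondecreasing, and $\|v_j\|^2=R_j^2+\|w_j\|^2$. By (11),
$$A_j'\le\|w_j\|'/\|v_j\|\le P-r\quad\text{whenever }A_j>0. \tag{16}$$
By (13) and $R_j\ge\sigma/C$, all these neurons satisfy $A_j(T_0)\le A^*:=\ln(C/c)$.

Let $U(t)=\int_{T_0}^t(r/2-P)$. By Section C.2, $U(t)\ge r(t-T_0)/4-C\tau(c)$. Hence $U$ first reaches $A^*$ at a time $T_1\le T_0+C_1\tau(c)$. We choose $C_1\geq1$ and $C_2\ge4C_1/\beta$, so that $T_0+C_1\tau(c)\le(T_0+T_2)/2$.

Suppose that $A_j(T_1)>0$. If $A_j$ has a last zero $s\in[T_0,T_1]$, then (16) gives $A_j(T_1)\le U(s)-U(T_1)\le0$. If it has no zero, then $A_j(T_1)\le A_j(T_0)-A^*\le0$. Both cases are contradictions, so (3) holds at $T_1$. Also $U'(T_1)\ge0$, that is, $P(T_1)\le r/2$.

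After $T_1$, (16) preserves (3) as long as $P<r$. During this time, $f_+(x_i)=c\sum_{j\in J_+}\|v_j\|(h_j)_+$ is nondecreasing for $i\in I_+$. So $f(x_i)$ is at most $1/2$ below its value at $T_1$. Since $\ln p_i$ is 1-Lipschitz in $f(x_i)$, we get $P\le\exp(1/2)\,r/2<r$. By continuity, (3) holds until $T_2$.

### C.4 Lower Bound on the Time

Let $H=\sum_{j\in J_+}h_j^2$. By (14), $M_+\le H+C$, and by (10), $H'\le2cM_+$. Hence
$$M_+(t)\le C\exp\bigl(2c(t-T_0)\bigr)\le C/\sqrt c\quad\text{for }T_0\le t\le T_0+\tau(c)/4 .$$
If (3) held at such a time, then $y_if(x_i)\le cM_++M_-$ for all $i$. Convexity of the loss and (8) would give $L\ge\ln2-C\sqrt c-\beta^3/4$. For small $c$, this contradicts (9) and the monotonicity of $L$. ∎

## D Proof of Lemma 4.6

### D.1 Gradients of Partial Losses

Fix a time at which (1) and (4) hold. Let $\Pi_j$ project onto the orthogonal complement of the *negative* points with $v_j^\top x_i=0$. Define vectors in parameter space by
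$$\psi_i=p_iy_i\bigl((v_j^\top x_i)_+,\ u_j\chi_{ij}\Pi_jx_i\bigr)_{j=1}^m,\qquad \Psi_S=\sum_{i\in S}\psi_i .$$
By (4), $\theta'=\Psi_{[n]}/n$ and $\ell_i'=-\psi_i^\top\theta'$.

For $k\in I_-$, let $m_k$ be the sum of $\|v_j\|^2$ over the neurons active on $x_k$. Only these neurons contribute to $\psi_k$, so
$$|\psi_i^\top\psi_k|\le2p_ip_km_k\qquad(i\in[n],\ k\in I_-). \tag{17}$$

We claim that there is $\kappa\in(0,1]$, depending only on $D_c$, such that every $S\supseteq I_+$ satisfies
$$\|\Psi_S\|^2\ge\kappa\Bigl(n^2\sum_j\|v_j\|^2P_j^2+\sum_{k\in S\cap I_-}m_kp_k^2\Bigr). \tag{18}$$
For each possible sign pattern of $(w^\top z_k)_{k\in I_-}$, fix a representative $\bar w\in E$ whose positive inner products with these points are at least $1$. Put
$$q=-\bar w+\frac{1+\|\bar w\|}c\,e_* .$$
If $w_j$ has this pattern, then $\Pi_jq=q$. Moreover, $y_iq^\top x_i\ge1$ for every positive point, and for every negative point on which $j$ is active. The $v_j$-block of $\Psi_S$ therefore has norm at least
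$$\frac{\|v_j\|}{\|q\|}\Bigl(nP_j+\sum_{k\in S\cap I_-:\ v_j^\top x_k>0}p_k\Bigr).$$
Squaring and summing over $j$ proves (18), with $\kappa$ the minimum of $\|q\|^{-2}$ over the finitely many patterns.

### D.2 A Lyapunov Function

Let $n'=n-|B|$. At each time, list the examples outside $B$ as $k_1,\dots,k_{n'}$ in order of increasing loss. They are all negative. For $0\le a\le n'$, put
$$B_a=B\cup\{k_1,\dots,k_a\},\qquad \Lambda_a=\sum_{i\in B_a}\ell_i,\qquad W_a=\|\Psi_{B_a}\|^2/\Lambda_a .$$
The function $\Lambda_a$ is the minimum of the summed loss over all sets obtained by adding $a$ examples to $B$. It is thus locally absolutely continuous, and at almost every time its derivative equals that of any minimizing sum. Consequently,
$$n\Lambda_a'=-\|\Psi_{B_a}\|^2-\sum_{b>a}\Psi_{B_a}^\top\psi_{k_b}.$$

Fix $b>a$ and write $k=k_b$. The ordering gives $\Lambda_b\le(n+1)\max(\Lambda_a,\ell_k)$. We distinguish two cases.

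- If $\ell_k\ge\Lambda_a$, then $p_k\ge\Lambda_b/(n+1)^2$ by (5). Using (5) and (17),
$$\frac{|\Psi_{B_a}^\top\psi_k|}{\Lambda_a}\le2m_kp_k\le2(n+1)^2\frac{m_kp_k^2}{\Lambda_b}.$$
- If $\ell_k<\Lambda_a$, then Young's inequality and (17) give
$$\frac{|\Psi_{B_a}^\top\psi_k|}{\Lambda_a}\le\frac{W_a}{2n}+\frac{nm_kp_k^2}{\Lambda_a}\le\frac{W_a}{2n}+n(n+1)\frac{m_kp_k^2}{\Lambda_b}.$$

By (18), $m_kp_k^2/\Lambda_b\le W_b/\kappa$. With $K_0=2(n+1)^2/\kappa$, we obtain
$$n(\ln\Lambda_a)'\le-\tfrac12W_a+K_0\sum_{b>a}W_b .$$
Set $K=1+4K_0$ and $V=\sum_{a=0}^{n'}K^a\ln(\Lambda_a/n)$. Since $K_0\sum_{a<b}K^a\le K^b/4$,
$$V'\le-\frac1{4n}\sum_aK^aW_a\le-\frac{W_0}{4n}\le-\frac\kappa4\cdot\frac{\sum_j\|v_j\|^2P_j^2}{L_B},$$
where the last step uses (18).

Finally, $L_B\le\Lambda_a/n\le1$. So $V(s)\le\ln L_B(s)$ and $V(t)\ge(\sum_aK^a)\ln L_B(t)$. Integrating proves the lemma with $\alpha=\kappa/(4\sum_{a=0}^nK^a)$. ∎

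## E Proof of Theorem 4.7

Here $c$ is fixed, and all limits as $\sigma\to0$ are uniform over standard solutions.

### E.1 The End of the Plateau

Let $J=\{j\in J_+:h_j(T_1)>0\}$ and $M_J=\sum_{j\in J}\|v_j\|^2$. The set $J$ is nonempty by (15). Every other positive neuron is either dead or orthogonal to all training points at $T_1$, and remains so. For these neurons $h_j(0)\le h_j\le0$, which proves item 1. They output zero on the training set.

Let $Z=\int_{T_1}^{T_2}P$. We have $M_+'\le2PM_+$ and $M_+(T_1)\le\bar M:=\exp(2C_1\tau(c))$. Hence $f(x_i)\le\bar M\exp(2Z)$ on $[T_1,T_2]$, and
$$Z\ge\frac{T_2-T_1}{n\bigl(1+\exp(\bar M\exp(2Z))\bigr)} .$$
Since $T_2-T_1\to\infty$ as $\sigma\to0$, also $Z\to\infty$.

On $[T_1,T_2]$, each $j\in J$ satisfies $h_j'=cP\sqrt{h_j^2+\|g_j\|^2}$. Thus
$$h_j(T_2)\ge\|g_j\|\sinh(cZ),\qquad h_j(T_2)\ge h_j(T_1)\exp(cZ).$$
Together with (15), this shows that, as $\sigma\to0$,
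$$\hat v_j(T_2)\to e_*\ \ (j\in J),\qquad M_J(T_2)\to\infty. \tag{19}$$
For small $\sigma$, it follows that at time $T_2$
$$\ln\frac1{L_+}\ge\min_{i\in I_+}f(x_i)\ge c\sum_{j\in J}h_j^2-\frac12\ge\frac c2M_J. \tag{20}$$
Since each $h_j$ is nondecreasing, we also have $M_J(t)\ge M_J(T_2)/2$ for all $t\ge T_2$.

### E.2 The Neurons Stay Active

Let $T\in(T_2,\infty]$ be the first time after $T_2$ at which some $j\in J$ is not active on some positive example. We work on $[T_2,T)$, where $P_j=P$ for all $j\in J$.

**Margin.** By (5), the integrand in Lemma 4.6 with $B=I_+$ is at least $M_JP/(n+1)$. Also $M_J'\le2PM_J$. With (20), the lemma yields
$$\ln\frac1{L_+(t)}\ge\alpha\Bigl(\frac c2M_J(T_2)+\frac{(M_J(t)-M_J(T_2))_+}{2(n+1)}\Bigr)\ge2\varepsilon M_J(t),\qquad \varepsilon:=\frac{\alpha c}{4(n+1)}. \tag{21}$$
For small $\sigma$, we have $\varepsilon M_J(t)\ge\ln(2n)$. Then $p_i\le nL_+\le1/2$ for $i\in I_+$, and so
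$$f_+(x_i)\ge f(x_i)\ge\ln\frac1{2nL_+}\ge\varepsilon M_J .$$
Thus, for each $i\in I_+$, some $k\in J$ has $\hat v_k^\top x_i\ge\varepsilon$.

**Contraction.** For $j,k\in J$, let $Q_{jk}=\|v_j\|\|v_k\|-v_j^\top v_k$. Then
$$Q_{jk}'=\|v_k\|\,v_j^\top(\Delta_j-\Delta_k)+\|v_j\|\,v_k^\top(\Delta_k-\Delta_j).$$
The positive examples cancel in $\Delta_j-\Delta_k$, so
$$v_j^\top(\Delta_j-\Delta_k)=-\frac1n\sum_{i\in I_-}p_i\bigl((v_j^\top x_i)_+-\chi_{ik}v_j^\top x_i\bigr)\le0 .$$
The same holds with $j$ and $k$ exchanged. Hence $Q_{jk}$ is nonincreasing, and
$$\|\hat v_j(t)-\hat v_k(t)\|^2\le\frac{2Q_{jk}(T_2)}{h_j(t)h_k(t)}\le\frac{2Q_{jk}(T_2)}{h_j(T_2)h_k(T_2)}. \tag{22}$$
By (19), the last expression is at most $\varepsilon^2/4$ for small $\sigma$.

Combining the two estimates gives $\hat v_j^\top x_i\ge\varepsilon/2$ on $[T_2,T)$ for all $j\in J$ and $i\in I_+$. By continuity, $T=\infty$.

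### E.3 Final Bounds

For $j\in J$ and $i\in I_+$, we have $-w_j^\top z_i<ch_j$. Applying Assumption 4.1 to $-w_j$ gives $\rho\|w_j\|\le ch_j$, which completes item 2.

The same assumption implies that $\sum_{i\in I_+}\pi_iz_i=0$ for some probability vector $\pi$. Therefore
$$\min_{i\in I_+}f(x_i)\le\sum_{i\in I_+}\pi_if_+(x_i)=c\sum_{j\in J}\|v_j\|h_j\le\frac c2\|\theta\|^2 ,$$
which is item 3.

If $\int_{T_2}^\infty P$ were finite, then $M_J$ would be bounded, so $P$ would be bounded away from zero, a contradiction. Since $h_j'\ge cPh_j$, we get $h_j\to\infty$ for all $j\in J$. The remaining claims follow from (19), (21) and (22). ∎

## F Proof of Theorem 5.2

Take $c$ small enough that $\delta+2\eta+c\le1/6$. The cone arguments below adapt those of Tsoy & Konstantinov (2024) for symmetric data.

### F.1 Verifying the Hypotheses

**Both classes surround the origin.** Each class of $D_0$ is invariant under $z\mapsto-z$. By items 2 and 3 of Assumption 5.1, the span of each class contains $e_1$ and $e_2$. The swap symmetry then shows that both spans equal $E$. Assumption 4.1 follows by compactness of the unit sphere of $E$.

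**The function $G$.** Let $\bar x_i$ denote the points of $D^{\rm sym}$, and let $\bar G$ be its correlation function. For $i\in I_+$, put $a_i=|\bar x_i^1|$, $b_i=|\bar x_i^2|$ and $t_i=\sum_{k\ge3}v^k\bar x_i^k$. Let $\varphi(a,b,t)$ be the average of $|\pm a\pm b\pm t|$ over all signs. By symmetry,
$$\bar G(v)=\frac1{4n}\sum_{i\in I_+}\bigl(\varphi(a_iv^1,b_iv^2,t_i)-\varphi(b_iv^1,a_iv^2,t_i)\bigr).$$
The function $\varphi$ is nondecreasing and 1-Lipschitz in the absolute value of each argument, and $a_i-b_i\ge2/3$. Hence
$$\bar G(v)\le\lambda|v^1|,\qquad \lambda:=\bar G(e_1)=\frac1{4n}\sum_{i\in I_+}(a_i-b_i)\ge\frac1{12}.$$
Swapping the first two coordinates negates $\bar G$, so $|\bar G|\le\lambda$ on the unit sphere.

Let $N(v)=\frac1{2n}\sum_{i\in I_-}(v^\top\bar x_i)_+$. Then $G=(1-\eta)(\bar G+\eta N)$, with $0\le N(v)\le\|v\|/4$ and $N(e_1)>0$. We can therefore choose $\lambda_0$ with
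$$\lambda_-\le(1-\eta)\lambda<\lambda_0<G(e_1).$$
If $G(\hat v)>\lambda_0$, then $\lambda|\hat v^1|+\eta/4>\lambda$, and so $|\hat v^1|\ge1-3\eta$.

**Head start.** Suppose that $\hat v^1>1/2$, and write $v=v^1e_1+v^\perp$. The neuron has positive preactivations on $S_1$ and negative ones on $S_3$. The points of $S_1$ sum to a multiple of $e_1$. The negative points contribute $-(1-\eta)^2\|v\|\zeta$ to (2), where $\zeta$ is a subgradient of $N$ at $v$.

Since $N$ is convex, positively homogeneous and even in $v^\perp$,
$$\zeta^\top e_1\le N(e_1),\qquad \zeta^\top v^\perp\ge N(v)-N(v^1e_1)\ge0 .$$
Thus $(v^1)'\ge G(e_1)\|v\|$, and $\|v^\perp\|$ is nonincreasing. So $\hat v\to e_1$, and a covering initialization has a head start at level $\lambda_0$.

### F.2 Features and Margins

Theorem 4.3 now gives item 1. Theorems 4.4 and 4.7 give item 2 and the bound $\gamma\le c/2$. The network $|x^1|-|x^2|$ has four neurons, $\|\theta\|^2=8$, and $y_if(x_i)\ge2/3$ for all $i$. Its normalized margin is at least $1/12$.

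For item 4, $f(x_i)\to\infty$ follows from $L_+\to0$. If $i\in I_+$, then $-z_i+ce_*$ is also a positive training point. Every $j\in J$ is active on it, so $v_j^\top(z_i-ce_*)<0$. The other positive neurons contribute at most $\sum_j\|v_j(0)\|^2$ to $f(z_i-ce_*)$.

### F.3 Convergence to Zero Loss

Let $v$ be a negative neuron with $\hat v^2(0)>1/2$, and put $\tilde P=\frac1n\sum_{i\in S_2}p_i$.

Suppose that $1/3<\hat v^2<1/2$. The neuron has positive preactivations on $S_2$ and negative ones on $S_4$. The vector $a=e_2-\hat v^2\hat v$ satisfies $\|a\|\le1$ and $a^\top e_2\ge3/4$. Hence $a^\top x_i\ge7/12$ for $i\in S_2$. For positive points with $v^\top x_i\ge0$, we have $a^\top x_i\le e_2^\top x_i\le1/6$. Therefore
$$(\hat v^2)'\ge\tfrac7{12}\tilde P-\tfrac16P .$$
It follows that the neuron keeps $\hat v^2\ge1/2$ as long as $P\le3\tilde P$.

This condition holds on $[0,T_2]$ for small $\sigma$. Indeed, by (8), $p_i\le\frac12+o(1)$ on $I_+$ and $p_i\ge\frac12-o(1)$ on $I_-$, while $|I_+|=2|S_2|$.

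Let $\omega=\sup_{t\ge T_2}L_+(t)>0$, so that $P\le\omega$ after $T_2$. Suppose that $\tilde P\ge6\omega$ for all $t\ge T_2$. Then $\hat v^2\ge1/2$ forever, and
$$(\ln\|v\|)'\ge\tilde P/3-P\ge\omega .$$
This contradicts $\|\theta(t)-\theta(0)\|^2\le t$. So $P+\tilde P\le7\omega$ at some time $s\ge T_2$. By (5) and Lemma 4.6 with $B=I_+\cup S_2$,
$$L_B(t)\le\bigl(7(n+1)\omega\bigr)^\alpha\quad\text{for all }t\ge s .$$
The same argument applies to $S_4$.

By Theorem 4.7, $\omega\to0$ as $\sigma\to0$. So, for small $\sigma$, all examples satisfy $y_if(x_i)\ge1$ from some time on. From then on, $M_J\ge1$ and $m_k\ge1$ for all $k\in I_-$. By (18), the Cauchy–Schwarz inequality and (5),
$$-L'=\frac{\|\Psi_{[n]}\|^2}{n^2}\ge\kappa\Bigl(P^2+\sum_{k\in I_-}\frac{p_k^2}{n^2}\Bigr)\ge\frac{\kappa L^2}{(n+1)^3}.$$
Hence $L\to0$, which completes item 3. ∎
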